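# Polynomial-Time Structure Learning for Concave Recursive Cardinality Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursive Cardinality (RC) model places potentials on the counts of a nested family of subsets of $D$ binary variables. Inference is efficient once the family is known, but the family has so far been chosen by hand or by heuristics. We show that if the potentials are log-concave, then whenever any procedure can identify the family from $n$ samples, a simple agglomerative algorithm recovers it exactly in time polynomial in $n$ and $D$. Subset sizes, nesting depth and unary potentials are unrestricted, and hard constraints are allowed. We also show that pairwise marginals do not determine the family, and that an inverse-polynomial violation of log-concavity makes recovery as hard as learning parity with noise.

## 1 Introduction

Tree-structured graphical models have two attractions: inference is efficient, and the tree can be learned from data (Chow & Liu, 1968). Tarlow et al. (2012) introduced a high order model with the first property. For $\boldsymbol y\in\{0,1\}^V$ with $V=\{1,\dots,D\}$, write $z_S=\sum_{d\in S}y_d$. Their *Recursive Cardinality model* is

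$$P(\boldsymbol y)\;\propto\; f_V(z_V)\prod_{d\in V}f_d(y_d)\prod_{S\in\mathcal S}f_S(z_S),\tag{1}$$

where $\mathcal S$ is a nested family of subsets.

It is natural to ask whether these models also have the second property. Given samples from (1), can we efficiently find the subsets that are being counted? One might, for example, observe many committees and wish to discover the nested quotas under which they were chosen.

General results suggest that we cannot. The best general algorithms for learning a Markov random field of order $r$ from independent samples take time $D^{\Theta(r)}$, and here $r$ can be as large as $D$. A single cardinality potential can even encode a noisy parity.

We show that this obstacle disappears for *log-concave* potentials, which express competition among variables. They include lower and upper quotas, exact counts, and convex penalties on deviations from a target count. Our algorithm repeatedly merges the two clusters $A,B$ that minimize

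$$\tau(A,B)=\max_{k\in V\setminus(A\cup B)}\Big|\,\mathbb E\,\mathrm{Cov}\big(z_A,\;y_k \,\big|\, z_A+z_B\big)\Big|.\tag{2}$$

This statistic vanishes for correct merges. Our main work is to bound it away from zero for every incorrect merge, assuming only that each set in $\mathcal S$ is needed to describe the distribution.

## 2 Related Work

### 2.1 Structure Learning

Tarlow et al. (2012) choose $\mathcal S$ by clustering variables on pairwise agreement, and leave other choices to future work. We know of no earlier recovery guarantee for RC models.

For general Markov random fields, the standard algorithms are those of Klivans and Meka (2017) and Hamilton et al. (2017). They require bounded interactions, and their runtime is exponential in the order. Gaitonde et al. (2024) remove the $D^{\Theta(r)}$ dependence for bounded-degree models by observing Glauber dynamics instead of independent samples.

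Bottom-up sibling tests are familiar from latent tree models (Choi et al., 2011). Those tests use pairwise distances, which cannot suffice here (Section 3.3). Closer in spirit is the work of Huang and Guestrin (2010), who use statistics of triples to learn hierarchies of riffle-independent sets in distributions over rankings.

### 2.2 Correlation Inequalities

The idea that a correlation inequality can rule out parity-like behavior in structure learning appears in Bresler et al. (2019), for ferromagnetic restricted Boltzmann machines. Measures built from products and log-concave reweighting of counts appear in Pemantle's (2000) study of negative dependence. Our Lemma 1 is a standard consequence of total positivity, related to Efron's (1965) monotonicity theorem and to $L^\natural$-concavity (Murota, 2003).

## 3 Concave Recursive Cardinality Models

### 3.1 Model Structure

Two sets *cross* if they intersect and neither contains the other. In (1), no two members of $\mathcal S$ cross, and each has between $2$ and $D-1$ elements. A set is *compatible* if it crosses no member of $\mathcal S$. Throughout, $N=D+1$.

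For $f:\mathbb Z\to[0,\infty)$ and $f(x)>0$, put

$$\rho_f(x)=\frac{f(x-1)f(x+1)}{f(x)^2}.$$

We call $f$ *log-concave* if its support is an interval on which $\rho_f\le1$. The model (1) is *concave* if all its potentials are log-concave. This is no restriction on the unary potentials.

A nonnegative function $F$ on $\mathbb Z^m$ is *log-supermodular* if $F(\xi)F(\xi')\le F(\xi\vee\xi')F(\xi\wedge\xi')$ for all $\xi,\xi'$. We use three classical facts.

- Products and convolutions of finitely supported log-concave sequences are log-concave (Hoggar, 1974).
- If $f$ is log-concave, then $f(\xi_1-\xi_2)$ is log-supermodular. Log-supermodularity is preserved by products and by summing out variables (Karlin & Rinott, 1980).
- Under a log-supermodular weight on two variables, each variable is stochastically increasing in the other.

### 3.2 The Margin

A set cannot be recovered if the distribution can be described without it. We therefore define the *margin* of $(P,\mathcal S)$ as

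$$\inf\big\{\,d_{\rm TV}(P,Q)\;:\;Q\text{ is a concave RC model with a family that omits some }S\in\mathcal S\,\big\},$$

and as $1$ if $\mathcal S$ is empty.

Suppose $\mathcal S\neq\emptyset$ has margin $\Delta$. Consider any test that accepts $P$ and rejects each such $Q$, in both cases with probability at least $2/3$. Since $d_{\rm TV}(P^n,Q^n)\le n\,d_{\rm TV}(P,Q)$, the test needs at least $1/(3\Delta)$ samples, whatever its runtime. Our algorithm needs only $\mathrm{poly}(D,1/\Delta)$ samples and time.

### 3.3 Example: Pairwise Statistics Do Not Suffice

Consider two distributions on three variables, with the following weights.

| $\boldsymbol y$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $38P$ | 1 | 6 | 9 | 4 | 8 | 4 | 6 | 0 |
| $38Q$ | 0 | 7 | 10 | 5 | 7 | 3 | 5 | 1 |

Both are concave RC models:

- $P$ has unary odds $(6,9,4)$, with $f_V=(1,1,\frac16,0)$ and $f_{\{1,2\}}=(1,1,\frac89)$.
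- $Q$ has unary odds $(7,10,5)$, with $f_V=(0,1,\frac1{10},\frac1{300})$ and $f_{\{1,3\}}=(1,1,\frac67)$.

These families are forced. Let $X_i$ be the weight of the $i$th unit vector times the weight of its complement. Compatibility of $\{i,j\}$ implies $X_i=X_j$, and $X$ equals $(36,36,32)$ for $P$ and $(35,30,35)$ for $Q$.

However, $P-Q$ is a multiple of $(-1)^{z_V}$, so the two distributions have the same pairwise marginals. No method based only on those marginals is consistent.

## 4 Agglomerative Formulation

**Overview.** We first build a binary tree whose nodes include every set in $\mathcal S$, and then discard the extra nodes. Both steps use $\hat\tau$, the statistic (2) evaluated on the empirical distribution.

### 4.1 Detailed Description

The algorithm takes a threshold $\gamma$, which is used only in the second step.

1. **Merge.** Start with singleton clusters. While at least three clusters remain, merge a pair $A,B$ minimizing $\hat\tau(A,B)$. Then merge the last two.
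2. **Prune.** For each internal node $C\ne V$, let $A$ be a child of $C$ and $B$ the sibling of $C$. Output $C$ if $\hat\tau(A,B)>\gamma/2$.

**Theorem 1.** *Let $P$ be a concave RC model with family $\mathcal S$ and margin at least $\Delta\in(0,1]$. Set $\gamma=(\Delta/(7N^2))^{11}$. With*

$$n=\mathcal O\big(D^2(D^2+\log(1/\varepsilon))/\gamma^2\big)$$

*independent samples, the algorithm outputs exactly $\mathcal S$ with probability at least $1-\varepsilon$. It uses $\mathcal O(nD^3)$ arithmetic operations.*

The theorem rests on the following proposition.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $A,B$ be disjoint, nonempty, compatible sets with $A\cup B\neq V$.*

*(a) If $A\cup B$ is compatible, then $\tau(A,B)=0$.*

*(b) Otherwise, $\tau(A,B)\ge\gamma$.*

*Proof of (a).* Put $C=A\cup B$. Each potential either involves only variables in $C$, or depends on those variables only through $z_C$. Hence $\boldsymbol y_C$ and $\boldsymbol y_{V\setminus C}$ are independent given $z_C$. □

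Part (b) is proved in Section 5.

### 4.2 Correctness and Asymptotics

*Proof of Theorem 1.* **Estimation.** The table of $(z_A,z_B,y_k)$ has at most $2N^2$ cells, and there are at most $3^DD$ choices of $(A,B,k)$. Apply Hoeffding's inequality with a union bound over all events in all these tables. With $\mathcal O((D^2+\log(1/\varepsilon))/\zeta^2)$ samples, every table has $\ell_1$ error at most $\zeta$, with probability at least $1-\varepsilon$.

The expected covariance in (2) equals $\mathbb E[z_Ay_k]-\sum_sX_sY_s/W_s$, where $X_s,Y_s,W_s$ are the expectations of $z_A,y_k,1$ restricted to the event $z_A+z_B=s$. On the convex cone $0\le X\le DW$, $0\le Y\le W$, the partial derivatives of $XY/W$ are bounded in absolute value by $1$, $D$ and $D$. Hence $|\hat\tau-\tau|\le4D\zeta$ for all pairs simultaneously. Taking $\zeta=\gamma/(12D)$ makes this error at most $\gamma/3$.

**Merging.** Suppose all current clusters are compatible. Let $S$ be a minimal member of $\mathcal S\cup\{V\}$ not contained in a single cluster. Then $S$ is a union of at least two clusters. Let $A,B$ be two of them. A member of $\mathcal S$ that meets $A\cup B$ either lies within one cluster or, by minimality, contains $S$. So $A\cup B$ is compatible.

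Some pair therefore has $\hat\tau\le\gamma/3$, while every pair with incompatible union has $\hat\tau\ge2\gamma/3$. By induction, every node of the final tree is compatible.

Each $S\in\mathcal S$ is a node of this tree. Indeed, the smallest node containing $S$ has two children that meet $S$ without containing it, so both lie inside $S$.

**Pruning.** In step 2, the set $A\cup B$ crosses $C$ and no other node. It is thus incompatible exactly when $C\in\mathcal S$, and Proposition 1 shows that the test is correct.

**Runtime.** Only $\mathcal O(D^2)$ pairs are evaluated, each in $\mathcal O(nD)$ operations. □

## 5 Detecting Incorrect Merges

**Overview.** Suppose $S\in\mathcal S$ crosses $A\cup B$. Since $A$ and $B$ are compatible and $\tau$ is symmetric, we may assume that $A\subsetneq S$ and $B\cap S=\emptyset$. Note that $N\ge4$.

We first show that all potentials push a certain covariance in the same direction, so the contribution of $f_S$ cannot be cancelled. That contribution could still be small, either because some count is nearly constant or because $f_S$ is nearly redundant. In each case we construct a nearby concave model that omits $S$, contradicting the margin.

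### 5.1 Reduction to Four Counts

Extend $\mathcal S\cup\{A,B\}$ to a binary tree, giving the new sets constant potentials. Attach an extra leaf $0$ to the root, with $y_0=-z_V$, and regard the tree as unrooted. The leaves sum to zero. Each edge thus has a *count*, the sum of the leaves on one side, defined up to sign. Each potential is a log-concave function of one edge count. Conversely, any tree on these leaves with such potentials defines a concave RC model when rooted at $0$.

Let $e_0,\dots,e_m$ be the path from the edge of $A$ to the edge of $B$. Let $x_t$ be the count on the side of $e_t$ containing $A$. Then $x_0=z_A$, $x_m=-z_B$, and $x_r=z_S$ for some $0<r<m$. Each increment $x_t-x_{t-1}$ is the count of an edge hanging off the path. Summing out everything off the path gives

$$P(x_0,\dots,x_m)\propto\prod_{t=0}^m h_t(x_t)\prod_{t=1}^m g_t(x_t-x_{t-1}),\qquad h_r=f_S.\tag{3}$$

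All factors are log-concave, because sum-product messages are formed by products and convolutions.

Define

$$a=x_0,\qquad u=x_r-x_0,\qquad b=-x_m,\qquad w=x_m-x_r.$$

Thus $a=z_A$, $u=z_{S\setminus A}$, $b=z_B$ and $a+u+b+w=0$. Summing out the remaining variables in (3) gives

$$P(a,u,b,w)\propto M_A(a,u)\,f_S(a+u)\,M_B(b,w).\tag{4}$$

The two messages into $e_r$ are $\mu_A(x)=\sum_aM_A(a,x-a)$ and $\mu_B(x)=\sum_bM_B(b,-x-b)$. Put $\nu=\mu_A\mu_B$. The law of $z_S$ is $\pi\propto f_S\nu$. All four sequences $\mu_A,\mu_B,\nu,\pi$ are log-concave.

We call $a+u$ the *level* of $(a,u)$. Everything proved below for $(a,u)$ also holds for $(b,w)$, by reversing the path.

**Lemma 1.** *Let $M$ be either $M_A$ or the law of $(a,u)$ under $P$.*

*(i) $M(a,u)M(a',u')\le M(a',u)M(a,u')$ whenever $a\le a'$ and $u\le u'$.*

*(ii) When $M$ is normalized on each nonzero level, both $a$ and $u$ are stochastically increasing in the level.*

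*(iii) $M$ is log-concave along each line on which $a$, $u$ or $a+u$ is constant.*

*Proof.* Let $\tilde M(\xi_1,\xi_2,\xi_3)=M(\xi_1-\xi_3,\xi_2-\xi_1)$. In (3), substitute $x_t=\tilde x_t-\xi_3$, with $\tilde x_0=\xi_1$ and $\tilde x_r=\xi_2$. Every factor becomes a log-concave function of a difference of two variables. After summing out the other $\tilde x_t$, we find that $\tilde M$ is log-supermodular.

Setting $\xi_1=0$ gives (i). Setting $\xi_3=0$ and $\xi_2=0$ in turn gives (ii).

For (iii), note that $\tilde M$ is invariant under adding $(1,1,1)$. Let $F$ be its restriction to a coordinate line, and take $p<q$ and $0\le j\le q-p$. Add $(j,j,j)$ to the point at $p$ and apply log-supermodularity. This gives $F(p)F(q)\le F(p+j)F(q-j)$, so $F$ is log-concave. □

### 5.2 No Cancellation

For $\pi(x)>0$, define

$$v_A(x)=\max_jP(a=j\mid z_S=x)\,P(a=j+1\mid z_S=x),$$

and define $v_B(x)$ likewise using $b$. These quantities measure how freely $a$ and $b$ vary when $z_S$ is fixed.

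**Lemma 2.** *If $\pi(x)>0$, then $D\,\tau(A,B)\ge(1-\rho_{f_S}(x))\,\pi(x)^2\,v_A(x)\,v_B(x)$.*

*Proof.* Let $s=a+b$, and let $W_s(a,u)$ be the joint probability of $(a,u,s)$. By (4),

$$W_s(a,u)\propto M_A(a,u)\,f_S(a+u)\,M_B(s-a,-s-u).$$

Each of the three factors satisfies the inequality in Lemma 1(i). Hence every term is nonnegative in the identity

$$-P(s)^2\,\mathrm{Cov}(a,u\mid s)=\sum_{a<a',\,u<u'}(a'-a)(u'-u)\big[W_s(a',u)W_s(a,u')-W_s(a,u)W_s(a',u')\big].\tag{5}$$

Since $u$ is a sum of at most $D$ variables outside $A\cup B$, we have $D\tau(A,B)\ge-\mathbb E\,\mathrm{Cov}(a,u\mid s)$. This in turn is at least any single term of (5).

Take a term with $a'=a+1$, $u'=u+1$ and $a+u+1=x$. It is at least $(1-\rho_{f_S}(x))\,W_s(a+1,u)\,W_s(a,u+1)$. Given $z_S$, the counts $a$ and $b$ are independent. We can therefore choose $a$ and $s$ so that $W_s(a+1,u)W_s(a,u+1)=\pi(x)^2v_A(x)v_B(x)$. □

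### 5.3 No Count Is Nearly Constant

**Lemma 3.** *Each of $a,u,b,w$ differs from any given constant with probability at least $\beta=\Delta^2/(16N^4)$.*

*Proof.* **Edge counts.** Let $e\ne e_r$ be an edge. Let $Q$ be $P$ conditioned on the count of $e$ taking a value $c$ of positive probability. Cut $e$, take the subtree not containing $e_r$, and reattach it through $e$ at the endpoint of $e_r$ farther from $e$.

On the support of $Q$, this move changes each edge count by a constant. So $Q$ is a concave model on the new tree: shift the potentials accordingly, and put the indicator of $c$ on $e$.

The reattachment vertex now has four branches. Two make up $S$, and two make up its complement. No edge of the new tree separates $S$ from its complement, so the new family omits $S$. Therefore

$$P(\text{count of }e\ne c)=d_{\rm TV}(P,Q)\ge\Delta.$$

This proves the lemma for $a$ and $b$. Comparing two independent copies also shows that the count of every edge $e\neq e_r$ has variance at least $\Delta/2$.

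**The counts $u$ and $w$.** Let $u_1=x_1-x_0$, which is the count of an edge off the path. Put

$$\varphi=\mathbb E[a\mid x_1],\qquad\psi=\mathbb E[u_1\mid x_1],\qquad K=\mathbb E\,\mathrm{Var}(a\mid x_1).$$

Since $a+u_1=x_1$, both $\mathrm{Var}\,\varphi$ and $\mathrm{Var}\,\psi$ are at least $\Delta/2-K$, and $\mathrm{Cov}(a,u_1)=\mathrm{Cov}(\varphi,\psi)-K$. Lemma 1 holds equally with $e_1$ in place of $e_r$. It shows that $\mathrm{Cov}(a,u_1)\le0$ and that $\varphi,\psi$ are nondecreasing in $x_1$.

Write $\varphi=\text{const}+\sum_i\varphi_iJ_i$, where $J_i=\mathbf 1\{x_1\ge i\}$, $\varphi_i\ge0$ and $\sum_i\varphi_i\le D$. Do the same for $\psi$. For $i\le j$,

$$\mathrm{Cov}(J_i,J_j)=P(x_1<i)P(x_1\ge j)\ge\mathrm{Var}\,J_i\;\mathrm{Var}\,J_j.$$

By Cauchy–Schwarz, $\mathrm{Var}\,\varphi\le D\sum_i\varphi_i\mathrm{Var}\,J_i$, and similarly for $\psi$. Hence

$$K\ge\mathrm{Cov}(\varphi,\psi)\ge\mathrm{Var}\,\varphi\;\mathrm{Var}\,\psi/D^2.$$

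Either $K\ge\Delta/4$, or both variances are at least $\Delta/4$. In both cases $K\ge\Delta^2/(16D^2)$.

By (3), $x_0$ and $x_r$ are independent given $x_1$, so $\mathrm{Var}\,u\ge K$. Finally, $u$ lies in an interval of length $D$, so $P(u\ne c)\ge K/D^2\ge\beta$ for every $c$. The argument for $w$ is symmetric. □

### 5.4 Freedom at Each Level

With hard constraints, $a$ may be determined at precisely the level where $f_S$ acts. The next lemma shows that this happens only where the message $\mu_A$ already bends sharply.

**Lemma 4.** *If $\pi(x)>0$, then $v_A(x)\ge\beta\,\pi(x)\,\rho_{\mu_A}(x)/(4N^2)$, and likewise for $B$.*

*Proof.* We may assume $\mu_A(x\pm1)>0$. Normalize $M_A$ on each nonzero level. On levels where $\pi>0$, this gives the conditional law of $(a,u)$ under $P$.

Let $(a_0,u_0)$ be a mode at level $x$, with probability $1-\omega\ge1/N$. By Lemma 1(iii), one of its neighbors on that level has probability at least $\omega/N$. So $v_A(x)\ge\omega/N^2$, which suffices if $\omega\ge\beta/4$. Assume from now on that $\omega<\beta/4$.

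Let $p,\bar p$ be the probabilities of $(a_0+1,u_0)$ and $(a_0,u_0+1)$ at level $x+1$. Let $q,\bar q$ be those of $(a_0-1,u_0)$ and $(a_0,u_0-1)$ at level $x-1$. Lemma 1(i) gives

$$v_A(x)\ge\rho_{\mu_A}(x)\max(p\bar q,\;\bar pq).\tag{6}$$

By Lemma 1(ii), the events $a<a_0$ and $u<u_0$ each have probability at most $\omega$ at every level $\ge x$. The same holds for $a>a_0$ and $u>u_0$ at every level $\le x$. Consequently,

$$p+\bar p\ge\tfrac12,\qquad q+\bar q\ge\tfrac12,\qquad P(a>a_0,\,u<u_0)\le\omega.$$

Let $R$ be the law of $(a,u)$ under $P$, and put $\lambda=R(a_0+1,u_0)/R(a_0,u_0)$. Then $\lambda\le2p/\pi(x)$. Parts (i) and (iii) of Lemma 1 give

$$P(a>a_0,\,u\ge u_0)\le\sum_{j\ge1}\frac{R(a_0+j,u_0)}{R(a_0,u_0)}\le\sum_{j\ge1}\lambda^j.$$

The left side is also at most $1$, so it is at most $2\lambda$. Thus $P(a>a_0)\le\omega+4p/\pi(x)$. Symmetrically, $P(a<a_0)\le\omega+4q/\pi(x)$.

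Lemma 3 now yields $p+q\ge\beta\pi(x)/8$. Exchanging the roles of $a$ and $u$ yields $\bar p+\bar q\ge\beta\pi(x)/8$.

One of $p,\bar p$ and one of $q,\bar q$ are at least $1/4$. If these two form one of the products in (6), that product is at least $1/16$. Otherwise they are $p,q$ or $\bar p,\bar q$, and one of the remaining two numbers is at least $\beta\pi(x)/16$. In every case the maximum in (6) is at least $\beta\pi(x)/64\ge\beta\pi(x)/(4N^2)$. □

### 5.5 Removing a Redundant Potential

Since $\rho_\pi=\rho_{f_S}\rho_\nu$ and $\rho_\nu=\rho_{\mu_A}\rho_{\mu_B}$, Lemmas 2 and 4 combine to give

$$\tau(A,B)\ge\frac{\beta^2\pi(x)^4}{16N^5}\big(\rho_\nu(x)-\rho_\pi(x)\big)\qquad\text{whenever }\pi(x)>0.\tag{7}$$

The last factor compares the curvature of the law of $z_S$ with and without $f_S$. It cannot be small at all likely values of $x$.

**Lemma 5.** *Let $\theta=\Delta/(6N)$. Some $x$ satisfies $\pi(x)\ge\theta$ and $\rho_\nu(x)-\rho_\pi(x)\ge\theta^3/N^2$.*

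*Proof.* Suppose not. The set $I=\{x:\pi(x)\ge\theta\}$ is a nonempty interval. We will choose $c,\lambda>0$ so that $\tilde\nu(x)=c\lambda^x\nu(x)$ satisfies

$$\pi\le\tilde\nu\le(1+\theta)\pi\ \text{ on }I,\qquad\tilde\nu\le4\theta\ \text{ at both points adjacent to }I.\tag{8}$$

Note that $\rho_{\tilde\nu}=\rho_\nu$.

*Case $|I|\ge2$.* Make $\tilde\nu$ agree with $\pi$ at the first two points of $I$. At interior points of $I$ we have $\rho_\pi\ge\theta^2$. The second differences of $\log(\tilde\nu/\pi)$, which equal $\log(\rho_\nu/\rho_\pi)$, therefore lie in $[0,\theta/N^2]$. Summing twice gives $0\le\log(\tilde\nu/\pi)\le\theta/2$ on $I$.

If $x$ is an endpoint of $I$, with inner neighbor $x_{\rm in}$ and outer neighbor $x_{\rm out}$, then

$$\tilde\nu(x_{\rm out})=\rho_\nu(x)\frac{\tilde\nu(x)^2}{\tilde\nu(x_{\rm in})}\le2\big(\rho_\pi(x)+\theta^3\big)\frac{\pi(x)^2}{\pi(x_{\rm in})}\le2\big(\pi(x_{\rm out})+\theta^2\big)\le4\theta.$$

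*Case $I=\{x\}$.* Here $\pi(x)\ge5/6$, so $\rho_\pi(x)\le2\theta^2$ and $\rho_\nu(x)\le3\theta^2$. Impose $\tilde\nu(x)=\pi(x)$. Then $\tilde\nu(x-1)\tilde\nu(x+1)\le3\theta^2$, and a suitable $\lambda$ makes both factors at most $2\theta$.

This establishes (8). The sequence $\tilde\nu$ is unimodal and is at least $1/N>4\theta$ somewhere in $I$. So $\tilde\nu\le4\theta$ everywhere outside $I$. Both $\tilde\nu$ and $\pi$ are supported in $\{0,\dots,D\}$, and hence $\|\tilde\nu-\pi\|_1\le5N\theta$. After normalization, $\tilde\nu$ is within total variation distance $5N\theta<\Delta$ of $\pi$.

Now replace $f_S(z_S)$ in (1) by $\lambda^{z_S}$, and absorb this factor into the unary potentials. The resulting concave model $Q$ omits $S$. Under $Q$, the law of $z_S$ is proportional to $\tilde\nu$, and the law of $\boldsymbol y$ given $z_S=x$ is unchanged wherever $\pi(x)>0$. So $d_{\rm TV}(P,Q)<\Delta$, a contradiction. □

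*Proof of Proposition 1(b).* Substituting the point from Lemma 5 into (7) gives

$$\tau(A,B)\ge\frac{\beta^2\theta^7}{16N^7}=\frac{\Delta^{11}}{2^{12}\,6^7\,N^{22}}\ge\Big(\frac{\Delta}{7N^2}\Big)^{11}.\qquad\square$$

### 5.6 Minor Extensions

**Misspecification.** The proof of Theorem 1 uses the samples only through the $\ell_1$ errors of the tables. The theorem therefore remains true, with a larger constant, for samples from any distribution within total variation distance $\gamma/(48D)$ of $P$.

**Well-conditioned models.** Under assumptions like those customary for Markov random fields, the polynomial is much smaller.

**Proposition 2.** *Suppose a concave RC model has $P(y_d\mid\boldsymbol y_{V\setminus\{d\}})\ge\delta>0$ for all $d$ and $\boldsymbol y$. Suppose also that $\rho_{f_S}(x)\le e^{-\alpha}$ for all $S\in\mathcal S$ and $0<x<|S|$, where $0<\alpha\le1$. Then the conclusion of Theorem 1 holds with $\gamma=\alpha\delta^3/(8D)$.*

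*Proof.* Only Proposition 1(b) needs to be replaced. Each bracket in (5) is now at least $(1-e^{-\alpha})/2$ times the sum of its two products. Hence

$$D\tau(A,B)\ge\tfrac14(1-e^{-\alpha})\Pr(a\ne a',\,u\ne u'),$$

where $(a,u)$ and $(a',u')$ are drawn independently given a common $s$.

Pick $i\in A$, $j\in B$ and $k\in S\setminus A$, and condition on all other coordinates of the first draw. The four configurations with $y_i+y_j=1$ share a value of $s$, and each has conditional probability at least $\delta^3$. Their values of $(a,u)$ form a $2\times2$ grid, so one of them differs from any given $(a',u')$ in both coordinates. The probability above is thus at least $\delta^3$. Finally, $1-e^{-\alpha}\ge\alpha/2$. □

## 6 Hardness Without Concavity

We adapt the standard encoding of noisy parity as a Markov random field (see Klivans & Meka, 2017). It shows that log-concavity in Theorem 1 cannot be replaced by an approximate version.

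**Proposition 3.** *Fix $c>0$. Consider RC models with positive potentials and a single set $S$, such that $\rho_{f_S}\le1+\mathcal O(D^{-c})$ and every RC model omitting $S$, concave or not, is at total variation distance at least $D^{-c}/16$. A polynomial-time algorithm that recovers $S$ in all such models would learn parity with any constant noise rate below $1/2$ in polynomial time.*

*Proof.* Let $\eta=D^{-c}$ and $P(\boldsymbol y)=2^{-D}(1+\eta(-1)^{z_S})$. Then $\rho_{f_S}\le\big(\frac{1+\eta}{1-\eta}\big)^2$.

A labeled example of a parity on $D-1$ uniform bits, with noise rate $(1-\eta)/2$, has exactly this law. Here $S$ consists of the secret coordinates and the label. For large $D$, any constant noise rate can be raised to this one by flipping labels. The empty and full secrets can be tested directly.

It remains to bound the distance. Let $Q$ be an RC model omitting $S$. Some set $C$ crosses $S$ and is compatible with the family of $Q$. Indeed, if no member of that family crosses $S$, then $S$ is a union of at least two, but not all, children of some node. In that case, let $C$ be the union of one child inside $S$ and one outside.

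Choose $i\in C\cap S$, $j\in C\setminus S$ and $k\in S\setminus C$, and fix all other coordinates. Listing $(y_i,y_j,y_k)$, compatibility of $C$ gives

$$Q(100)\,Q(011)=Q(101)\,Q(010).$$

Under $P$, the two entries on one side equal $2^{-D}(1+\eta)$, and the two on the other side equal $2^{-D}(1-\eta)$. So $|P-Q|\ge\eta2^{-D}$ at one of these four entries. Summing over the $2^{D-3}$ settings of the other coordinates gives $d_{\rm TV}(P,Q)\ge\eta/16$. □

## 7 Discussion

Concave RC models admit both efficient exact inference and efficient structure recovery, although their interactions have unbounded order. For this class, the time needed to find the family is polynomial in $D$ and in the number of samples needed merely to confirm it. Without concavity, that statement fails unless noisy parity is easy.

The exponent in Theorem 1 is large, and we have not tried to optimize it or evaluated the algorithm empirically. Two further questions remain open. The first is whether a concave model with negligible margin can still be approximated in total variation in polynomial time. The second is whether the family can be recovered when all potentials are log-convex, as in smoothness priors. In that case the messages need not be log-concave, so the sign argument of Lemma 2 does not apply.
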